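\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\oE}{\overline{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\elo}{\underline{e}}
\newcommand{\ehi}{\overline{e}}
\newcommand{\spol}{\sigma_{\mathrm{pol}}}
\newcommand{\sexp}{\sigma_{\mathrm{exp}}}

\begin{document}
\title{Repeated Condorcet Markets:\\ Jury Theorems and Redistribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Repeated Condorcet Markets}
\institute{}
\maketitle

\begin{abstract}
We study Kelly markets in which the same $n$ jurors trade on one binary question after another and carry their wealth forward. Signals are independent, and competences are bounded away from $1/2$ and $1$. Between rounds, a fraction $\tau$ of all wealth is shared out equally. If $\tau\le n^{-\delta}$ for a fixed $\delta>0$, and in particular without redistribution, the long-run error of the market's decision stays above a constant independent of $n$. This holds even if traders adapt their Kelly fractions, provided these stay bounded away from zero. For a common Kelly fraction and a population without outliers in competence, the jury theorem holds if and only if $\tau=n^{-o(1)}$. In the same setting we determine the error rate for every fixed positive tax except one explicit critical value. Above that value the error is exponentially small. Below it the error is $n^{1-\alpha+o(1)}$ for an explicit $\alpha\ge1$, which equals $1$ exactly up to a second explicit threshold.
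\end{abstract}

\section{Introduction}

An information market weighs opinions by the money behind them. Airiau, Dupuis and Grossi \cite{adg} showed that, when equally wealthy Kelly bettors hold the beliefs of Condorcet jurors, the equilibrium price selects the winner of a weighted majority election. A single market therefore obeys a jury theorem. They ask what happens when the market is iterated, which is the setting that motivates Kelly betting \cite{kelly}. There are reasons for optimism. Wealth tends to move to better forecasters \cite{be}, and a Kelly market has small logarithmic regret against its best trader \cite{blp}. When beliefs are fixed, cautious betting can keep several traders alive and improve the price \cite{kets,bg}. On the other hand, Bouchaud and Farmer \cite{bf} show, in a model of social learning, that betting creates heavy-tailed wealth which pulls the price away from the average belief.

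These results do not settle the question that matters for epistemic social choice: \emph{if a large jury trades again and again, do its decisions remain almost always correct, and if not, how much wealth must be redistributed to make them so?} We answer it for fractional Kelly bettors and a flat wealth tax $\tau$ whose revenue is rebated equally.

\paragraph{Contribution}
Throughout, signals are independent and competences lie in a fixed compact subinterval of $(1/2,1)$.
\begin{enumerate}
\item \emph{Repetition destroys the jury theorem} (Theorem \ref{th:no}). If $\tau\le n^{-\delta}$, the long-run error is bounded below independently of $n$. Competences may differ. Kelly fractions may differ too and may depend on the whole history, as long as they are bounded away from zero.
\item \emph{A vanishing tax can restore it} (Theorem \ref{th:yes}, Corollary \ref{cor:iff}). Suppose that traders share a Kelly fraction and that the population has no outliers (Definition \ref{def:pop}), as when competences are drawn independently from one distribution. Then the error tends to $0$ if and only if $\tau=n^{-o(1)}$.
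\item \emph{The exponential rate of an election needs much more} (Theorem \ref{th:rates}). Under the same assumptions and a fixed positive tax, the error vanishes subpolynomially, polynomially or exponentially. We find both thresholds and the polynomial exponent exactly. Only the tax at the exponential threshold is left unclassified.
\end{enumerate}

Several ingredients have relatives elsewhere. For full Kelly bettors, our wealth update is the Fixed-Share rule of Herbster and Warmuth \cite{hw}. Bouchaud and M\'ezard \cite{bm} studied the contest between multiplicative luck and redistribution with exogenous returns. Our exponent $\alpha$ solves Kesten's equation \cite{kesten}, and one of our thresholds is Kingman's condensation criterion for selection and mutation \cite{kingman}. None of their theorems is used in the proofs. The difficulty here is that returns depend on a price which the rich traders themselves move, and that errors are driven by those traders.

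\paragraph{Paper outline}
Section \ref{sec:prelim} sets up the model. Sections \ref{sec:no}, \ref{sec:yes} and \ref{sec:rates} prove the three results in turn. Section \ref{sec:examples} works through two examples, and Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Repeated truth-tracking}

Fix $1/2<q_-\le q_+<1$. There are $n\ge2$ traders, with competences $q_i\in[q_-,q_+]$. In each round $t=0,1,\dots$ a fresh state is drawn uniformly from $\{A,B\}$. Trader $i$ receives a signal that is correct with probability $q_i$, independently of everything else, and updates by Bayes' rule. Let $Z_i(t)$ be the probability she then assigns to the \emph{true} state. So $Z_i(t)=q_i$ with probability $q_i$, and $Z_i(t)=1-q_i$ otherwise. Its mean is
\[
\mu_i=\mu(q_i),\qquad \mu(q)=q^2+(1-q)^2=q-(2q-1)(1-q).
\]
On $[q_-,q_+]$ we have $1/2<\mu(q)<q$ and $4q_--2\le\mu'(q)\le2$. The variance $\Var Z_i=q_i(1-q_i)(2q_i-1)^2$ is bounded away from $0$.

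\subsection{The market mechanism}

\paragraph{Prices}
Trader $i$ has wealth $W_i(t)$, with $W_i(0)=1/n$. Before seeing her signal she chooses a \emph{Kelly fraction} $\lambda_i(t)\in(0,1]$. She brings $\lambda_i(t)W_i(t)$ to the market of \cite{adg} and invests it as a price taker with logarithmic utility. At price $p$, an optimal investment turns each unit brought by a trader with belief $b$ in $A$ into $b/p$ in state $A$, and into $(1-b)/(1-p)$ in state $B$. Market clearing then gives the price of the security that pays out (see also \cite{blp}):
\[
P_t=\sum_i\omega_i(t)Z_i(t),\qquad \omega_i(t)=\frac{\lambda_i(t)W_i(t)}{\sum_j\lambda_j(t)W_j(t)} .
\]
The market selects the alternative with the higher price, so it errs when $P_t<1/2$. This is a weighted majority election with weights $\omega_i(t)(2q_i-1)$.

\paragraph{Wealth}
After each round, wealth is taxed at rate $\tau\in[0,1)$ and the revenue is shared equally:
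\begin{equation}\label{eq:dyn}
W_i(t+1)=(1-\tau)W_i(t)R_i(t)+\frac\tau n,\qquad R_i(t)=1+\lambda_i(t)\Big(\frac{Z_i(t)}{P_t}-1\Big).
\end{equation}
We always have $\sum_iW_i=\sum_iW_iR_i=1$ and $W_i\ge\tau/n$. Since $Z_i,P_t\in[1-q_+,q_+]$, returns lie in $[1/\bar R,\bar R]$, where $\bar R=1/(1-q_+)>2$. We measure concentration by $H_t=\sum_iW_i(t)^2$.

\paragraph{Long-run error}
We define
\[
\elo=\liminf_{T\to\infty}\frac1T\sum_{t<T}\Pr(P_t<\tfrac12),\qquad
\ehi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(P_t\le\tfrac12).
\]
A statement about $e_n$ is asserted for both quantities, so tie-breaking plays no role. All signals may be wrong at once, and hence $\elo\ge(1-q_+)^n$.

\subsection{Conventions and two inequalities}

We write $\E_t$ for expectation given everything that precedes the signals of round $t$, and we drop the time index when it is clear. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, on the individual competences or on the history. Before Section \ref{sec:rates} they do not depend on $\tau$ either.

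To \emph{fix the signals} of a trader is to condition on whether she is right or wrong in certain future rounds. The other signals remain independent, with unchanged distributions.

Hoeffding's inequality \cite{hoeffding} states that, for independent $X_j\in[0,1]$,
\[
\Pr\Big(\Big|\sum_jw_j(X_j-\E X_j)\Big|>\delta\Big)\le2\exp\Big(-2\delta^2\Big/\sum_jw_j^2\Big).
\]
In particular the first round, like simple majority voting, errs with probability $e^{-\Theta(n)}$. Our second inequality says that a trader moves the price against herself.

\begin{lemma}\label{lem:impact}
If the signal of $j$ in round $t$ is not fixed and $\varphi$ is nonincreasing, then $\E_t[(Z_j-\mu_j)\varphi(P_t)]\le0$. Moreover, $\E_t[(Z_j-\mu_j)/P_t]\ge-C\omega_j$.
\end{lemma}
\begin{proof}
Condition on the other signals. Let $P^+$ and $P^-$ be the prices when $j$ is right and wrong, so that $P^+-P^-=\omega_j(2q_j-1)$. The expectation equals $q_j(1-q_j)(2q_j-1)(\varphi(P^+)-\varphi(P^-))$, and both claims follow. \qed
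\end{proof}

\section{No Jury Theorem under Light Taxes}\label{sec:no}

In this section the fractions $\lambda_i(t)$ are chosen in any history-dependent way from $[\lambda_-,1]$, where $\lambda_->0$ is fixed. Thus $\lambda_-W_i\le\omega_i\le W_i/\lambda_-$. We show that accuracy requires dispersed wealth, and then that dispersion cannot last.

Consider a sequence of markets with $n\to\infty$, each with a horizon $T\ge n$. Let $\oE$ denote expectation when, in addition, $t$ is uniform in $\{0,\dots,T-1\}$. By telescoping,
\begin{equation}\label{eq:tel}
\oE[U_{t+1}-U_t]\to0\qquad\text{whenever }0\le U_t\le\ln(1+n)\text{ for all }t.
\end{equation}
We write $W(q>\theta)$ for the total wealth of the traders with $q_j>\theta$, and similarly for other conditions. We put $\bar\mu=\sum_j\omega_j\mu_j$.

\begin{lemma}\label{lem:accurate}
If $\tau\to0$ and $\frac1T\sum_{t<T}\Pr(P_t<\frac12)\to0$, then $\oE H_t\to0$.
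\end{lemma}
\begin{proof}
Let $5\eta$ be the minimum of $(2q-1)(1-q)$ on $[q_-,q_+]$. Then
\begin{equation}\label{eq:edge}
q_j\le q_i+2\eta\quad\Longrightarrow\quad\mu_j\le q_i-\eta .
\end{equation}
Put $H^\theta=\sum_{q_j>\theta}W_j^2$. Since $H^{q_+}=0$, it suffices to show that $\oE H^\theta\to0$ implies $\oE H^{\theta-\eta}\to0$. So assume $\oE H^\theta\to0$.

We first show that dispersed, more competent traders cannot share the market with less competent ones. Lemma \ref{lem:impact} and Jensen's inequality give $\E_t[Z_j/P_t]\ge\mu_j/\bar\mu-CW_j$. Also
\[
\sum_{q_j>\theta}\omega_j(\mu_j-\bar\mu)=\sum_{q_j>\theta\ge q_i}\omega_j\omega_i(\mu_j-\mu_i)\ge c\,W(q>\theta+\eta)\,W(q\le\theta).
\]
By \eqref{eq:dyn}, the expected increment of $W(q>\theta)$ is therefore at least
\[
c\,W(q>\theta+\eta)\,W(q\le\theta)-CH^\theta-\tau .
\]
Now \eqref{eq:tel} yields
\begin{equation}\label{eq:excl}
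\oE\big[W(q>\theta+\eta)\,W(q\le\theta)\big]\to0 .
\end{equation}

Suppose that $\oE H^{\theta-\eta}\not\to0$, and pass to a subsequence. There is $\varepsilon>0$ such that, with probability at least $\varepsilon$, some trader $i$ with $q_i\in(\theta-\eta,\theta]$ has $W_i(t)\ge\varepsilon$. By \eqref{eq:excl} there are numbers $\varepsilon_n\to0$ such that, with probability at least $\varepsilon/2$, we also have $W(q>\theta+\eta)\le\varepsilon_n$.

Take such a time $t$ and history, and fix the signals of $i$ to be right in the next $M$ rounds, where $M$ is a constant. In each of these rounds $s$ we have $W(q>\theta+\eta)\le\bar R^M(\varepsilon_n+M\tau)=o(1)$. So \eqref{eq:edge} gives $q_i-\E_sP_s\ge\eta(1-\omega_i)-o(1)$. By Jensen's inequality,
\[
\E_s[W_i(s+1)-W_i(s)]\ge\lambda_iW_i\Big(\frac{q_i}{\E_sP_s}-1\Big)-\tau\ge c\,W_i(1-W_i)-o(1),
\]
with $c$ independent of $M$. Hence $\E W_i(s)\ge\varepsilon-o(1)$ in all these rounds, and in one of them $\E[W_i(s)(1-W_i(s))]\le C/M$. Put $\gamma=\lambda_-(q_--\frac12)$. In that round,
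\[
\Pr(W_i(s)>1-\gamma)\ge\E W_i(s)-\gamma^{-1}\E[W_i(s)(1-W_i(s))]\ge\varepsilon/2
\]
if $M$, and then $n$, are large enough.

The event $W_i(s)>1-\gamma$ is determined before round $s$, and it implies $1-\omega_i<q_--\frac12$. If $i$ is then wrong, $P_s\le1-q_i+1-\omega_i<\frac12$. Without the conditioning on her signals, an error thus occurs within $M$ rounds of $t$ with probability at least $2^{-M}(1-q_+)\varepsilon/2$. The average error is then bounded away from $0$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:condense}
If $\tau\le n^{-\delta}$ for a fixed $\delta>0$, then $\oE H_t\not\to0$.
\end{lemma}
\begin{proof}
Suppose that $\oE H_t\to0$. We use a fractional moment, as is customary for multiplicative cascades \cite{kp}. Choose $\beta\in(0,1)$ with $1-\beta<\delta\beta$, so that $n(\tau/n)^\beta\to0$.

On $[1/\bar R,\bar R]$ we have $u^\beta\le1+\beta(u-1)-c(u-1)^2$. Apply this to $u=1+\lambda_j(Z_j/\bar\mu-1)$, whose variance is bounded below. Replacing $\bar\mu$ by $P_t$ changes $u^\beta$ by at most $C|P_t-\bar\mu|$, and $\E_t|P_t-\bar\mu|\le C\sqrt{H_t}$. So, for a constant $c_1>0$,
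\[
\E_tR_j^\beta\le1+\beta\lambda_j(\mu_j/\bar\mu-1)-c_1+C\sqrt{H_t}.
\]

Let $\eta=c_1/8$. We claim that $\oE W(q\le\theta-\eta)\to0$ implies $\oE W(q\le\theta)\to0$. If $q_j\le\theta$, then $\mu_j-\bar\mu\le2\eta+CW(q\le\theta-\eta)$. Since $\bar\mu>1/2$, it follows that
\[
\E_tR_j^\beta\le1-c_1/2+CW(q\le\theta-\eta)+C\sqrt{H_t}.
\]
Put $S_t=\sum_{q_j\le\theta}W_j(t)^\beta\le n$. By subadditivity, $S_{t+1}\le\sum_{q_j\le\theta}W_j^\beta R_j^\beta+n(\tau/n)^\beta$. Hence
\[
\E_t\ln\frac{1+S_{t+1}}{1+S_t}\le-\frac{c_1}2\,\frac{S_t}{1+S_t}+CW(q\le\theta-\eta)+C\sqrt{H_t}+o(1).
\]
By \eqref{eq:tel}, $\oE[S_t/(1+S_t)]\to0$. The claim follows because $W(q\le\theta)\le\min\{S_t,1\}$.

The hypothesis of the claim holds at $\theta=q_-$. After finitely many applications we find that total wealth tends to $0$, which is absurd. \qed
\end{proof}

\begin{theorem}\label{th:no}
For all $\delta,\lambda_->0$ there is $\varepsilon_0=\varepsilon_0(\delta,\lambda_-,q_-,q_+)>0$ such that $\elo\ge\varepsilon_0$ for every $n$, every competence profile in $[q_-,q_+]^n$, every tax $0\le\tau\le n^{-\delta}$, and every history-dependent choice of Kelly fractions in $[\lambda_-,1]$.
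\end{theorem}
\begin{proof}
Otherwise there is a sequence of such markets with $\elo\to0$. Since $\elo\ge(1-q_+)^n$, we have $n\to\infty$, and so $\tau\to0$. Choose horizons $T\ge n$ along which the average error tends to $0$. Lemmas \ref{lem:accurate} and \ref{lem:condense} now contradict each other. \qed
\end{proof}

Intuitively, luck compounds until someone is rich. From there, a winning streak of bounded length makes her decisive, and she is sometimes wrong.

\section{Truth-Tracking via Redistribution}\label{sec:yes}

From now on all traders use one fixed fraction $\lambda\in(0,1]$. Then $\omega_i=W_i$, and
\[
W_i(t+1)=W_i(t)\,r(Z_i(t),P_t)+\frac\tau n,\qquad r(z,p)=(1-\tau)\Big(1-\lambda+\lambda\frac zp\Big).
\]
The idea of this section is that the rebates paid to $k$ competent traders form a diversified portfolio for about $\ln k$ rounds. Concentrated wealth loses ground to that portfolio, and it has only so much ground to lose.

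\begin{lemma}\label{lem:disp}
Let $\tau>0$, and let $J$ be a set of traders whose signals are not fixed. Suppose that $k$ of them have competence at least $\max_iq_i-x$, and let $m\ge1$ satisfy $\bar R^{4m}\le k$. Then, for every $t_0$,
\[
\E_{t_0}\sum_{t=t_0}^{t_0+m-1}\sum_{j\in J}W_j(t)^2\le C\Big(xm+\ln\frac{2n}{\tau k}\Big).
\]
\end{lemma}
\begin{proof}
Renumber the rounds so that $t_0=0$, and let $\mu^*=\max_i\mu_i$. Define
\[
O_j(t)=W_j(0)\prod_{s<t}r(Z_j(s),P_s),\quad V_t=\sum_{j\in J}O_j(t)\le1,\quad \Gamma_t=\prod_{s<t}r(\mu^*,P_s).
\]
For $t<m$ we have $0\le W_j-O_j\le\bar R^m/n$. So $\sum_{t<m}\sum_j(W_j-O_j)^2\le m\bar R^m/n\le1$, and it suffices to bound the sum of the $O_j(t)^2$.

Let $I$ be the set of the $k$ competent traders. Let $\mathcal G$ be the event that
\[
\sum_{j\in I}\prod_{s\in S}Z_j(s)\ge\frac12\sum_{j\in I}\mu_j^{|S|}\qquad\text{for all }S\subseteq\{0,\dots,m-1\}.
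\]
Each left-hand side has mean at least $k2^{-m}$, and variance at most its mean. Chebyshev's inequality and a union bound give $\Pr(\mathcal G^c)\le4^{m+1}/k\le1/m$. So $\mathcal G^c$ contributes at most $1$ to the expectation.

Whatever the prices are, $\prod_{s<t}r(Z_j(s),P_s)$ expands into the monomials $\prod_{s\in S}Z_j(s)$ with nonnegative coefficients that do not depend on $j$. Also $r(\mu^*,p)/r(\mu_j,p)\le\mu^*/\mu_j\le e^{4x}$ for $j\in I$. So on $\mathcal G$, for $t<m$,
\[
1\ge\sum_{j\in I}O_j(t)\ge\frac{\tau}{2n}\sum_{j\in I}\prod_{s<t}r(\mu_j,P_s)\ge\frac{\Gamma_t}{\bar\Gamma},\qquad\text{where }\bar\Gamma=\frac{2n\,e^{4xm}}{\tau k}.
\]

Now put $X_t=\bar\Gamma V_t/\Gamma_t$ and $\theta_t=X_t/(1+X_t)$. Then $X_{t+1}=X_t(1+\xi_t)$, where
\[
\xi_t=\frac{\lambda\big(\sum_{j\in J}O_jZ_j/V_t-\mu^*\big)}{(1-\lambda)P_t+\lambda\mu^*}\in(-1,1].
\]
Lemma \ref{lem:impact} and $\mu_j\le\mu^*$ give $\E_t\xi_t\le0$. The denominator is at most $1$, so $\E_t\xi_t^2\ge c\sum_{j\in J}O_j^2/V_t^2$. Since $\ln(1+u)\le u-u^2/4$ on $(-1,1]$,
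\[
\E_t\ln\frac{1+X_{t+1}}{1+X_t}=\E_t\ln(1+\theta_t\xi_t)\le-c\,\frac{\theta_t^2}{V_t^2}\sum_{j\in J}O_j(t)^2 .
\]
Sum over $t<m$. The expected total decrease of $\ln(1+X_t)$ is at most $\ln(1+\bar\Gamma)\le2\ln\bar\Gamma$. On $\mathcal G$ we have $X_t\ge V_t$, and so $\theta_t\ge V_t/2$. Thus $\mathcal G$ contributes at most $C\ln\bar\Gamma$, as required. \qed
\end{proof}

\begin{theorem}\label{th:yes}
Let all traders use the fraction $\lambda$, let $q_+\ge q_1\ge\dots\ge q_n\ge q_-$, and let $\tau>0$. With $C$ depending only on $\lambda,q_-,q_+$,
\[
\ehi\le C\min_{1\le k\le n}\Big(q_1-q_k+\frac{\ln(2n/(\tau k))}{\ln n}\Big).
\]
\end{theorem}
\begin{proof}
The bound is trivial for bounded $n$ and for $k<\sqrt n$. Otherwise apply Lemma \ref{lem:disp}, with $J$ the set of all traders, to consecutive blocks of $m=\lfloor\ln k/(4\ln\bar R)\rfloor\ge c\ln n$ rounds. This bounds the long-run average of $\E H_t$ by the stated expression. Since $\E_tP_t\ge\mu(q_-)>1/2$, Chebyshev's inequality gives $\Pr(P_t\le\frac12)\le C\,\E H_t$. \qed
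\end{proof}

\begin{definition}\label{def:pop}
A \emph{population without outliers} is a sequence of competence profiles in $[q_-,q_+]^n$, $n=2,3,\dots$, whose empirical distributions converge weakly to a distribution $F$ that has $q_+$ in its support.
\end{definition}

Equal competences are an example. So, almost surely, are independent draws from any $F$ whose support is a compact subset of $(1/2,1)$, with $q_+$ the maximum of that support.

\begin{corollary}\label{cor:iff}
For a population without outliers, a common fraction $\lambda$ and taxes $\tau_n$, we have $e_n\to0$ if and only if $\ln(1/\tau_n)=o(\ln n)$.
\end{corollary}
\begin{proof}
For each $x>0$, a positive proportion of the traders have competence at least $q_+-x$. If the condition holds, Theorem \ref{th:yes} gives $\limsup_n\ehi\le Cx$ for every $x>0$. If it fails, then $\tau_n\le n^{-\delta}$ for some $\delta>0$ and infinitely many $n$, and Theorem \ref{th:no} applies. \qed
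\end{proof}

\section{Error Rates under a Fixed Tax}\label{sec:rates}

Fix a population without outliers, a common fraction $\lambda$, and $\tau\in(0,1)$. Constants may now depend on $\tau$, on $F$ and on parameters chosen earlier in a proof, and $n$ is taken large. In integrals, $\mu$ stands for $\mu(q)$ with $q\sim F$. We write $\mu_+=\mu(q_+)$.

\subsection{Two thresholds and an exponent}

Define the \emph{effective tax} $\sigma$, and its complement $\kappa$, by
\[
\sigma=\frac{\tau}{\tau+\lambda(1-\tau)},\qquad\kappa=1-\sigma .
\]
For full Kelly bettors $\sigma=\tau$. In general $1-r(z,p)=\frac\tau\sigma(1-\kappa z/p)$, so $r(z,p)<1$ exactly when $p>\kappa z$. The two thresholds are
\begin{equation}\label{eq:thresholds}
\spol=\Big(\int\frac{\mu_+}{\mu_+-\mu}\,dF\Big)^{-1},\qquad
\sexp=\frac{2q_+-1}{2q_+}\Big(\int\frac{\mu+q_+-1}{q_+-\mu}\,dF\Big)^{-1},
\end{equation}
where $\spol=0$ if the first integral is infinite.

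If the price stayed at $p>\kappa\mu$, a trader with mean $\mu$ would accumulate from her rebates an expected wealth of $y(\mu,p)/n$, where
\begin{equation}\label{eq:y}
y(\mu,p)=\tau\sum_{k\ge0}r(\mu,p)^k=\frac{\sigma}{1-\kappa\mu/p},\qquad\text{so that}\quad\mu y=\frac p\kappa(y-\sigma).
\end{equation}
We write $y_L$ for the sum over $k<L$. Put
\[
D(p)=\int y(\mu,p)\,dF,\qquad \Psi(p)=1-q_++\int y(\mu,p)(\mu+q_+-1)\,dF .
\]
Thus $D(p)$ is the wealth of the crowd. If one trader of competence $q_+$ owns the remainder and is wrong, the price is $\Psi(p)$.

Both functions are continuous and strictly decreasing for $p>\kappa\mu_+$. Moreover $D(\mu_+)\le1$, and $D(p)\uparrow\sigma/\spol$ as $p\downarrow\kappa\mu_+$. If $\sigma>\spol$, let $p_0>\kappa\mu_+$ be the solution of $D(p_0)=1$. Otherwise let $p_0=\kappa\mu_+$. We also put $p_1=\max\{p_0,\kappa q_+\}$.

\begin{lemma}\label{lem:thr}
We have $p_0>1/2$, and $\Psi(p_0)=p_0$ if $\sigma>\spol$. If $\sigma>\sexp$, then $\Psi(p_1)>1/2$. If $\sigma<\sexp$, then $\Psi(\kappa q_+)<1/2$ and $p_0<\kappa q_+$.
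\end{lemma}
\begin{proof}
In both cases of the definition, $D(p_0)\le1$, and \eqref{eq:y} gives
\[
p_0=\int\mu\,y(\mu,p_0)\,dF+(1-D(p_0))\mu_+ .
\]
This proves the first two claims. Next, $\Psi(\kappa q_+)=1-q_++(q_+-\frac12)\sigma/\sexp$, so $\Psi(\kappa q_+)-\frac12$ has the sign of $\sigma-\sexp$. Finally, if $p_0\ge\kappa q_+$, then $\sigma>\spol$ and $\Psi(\kappa q_+)\ge\Psi(p_0)=p_0>\frac12$. The remaining claims follow. \qed
\end{proof}

For $\sigma<\sexp$, we define $\alpha$ as the positive solution of
\begin{equation}\label{eq:alpha}
q_+\,r(q_+,p_0)^\alpha+(1-q_+)\,r(1-q_+,p_0)^\alpha=1 .
\end{equation}
The left side is strictly convex in $\alpha$. It equals $1$ at $\alpha=0$ and $r(\mu_+,p_0)\le1$ at $\alpha=1$. It tends to infinity because $p_0<\kappa q_+$. So $\alpha$ exists, is unique and is at least $1$, with equality exactly when $\sigma\le\spol$.

\subsection{Bounds on the price}

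For $L\ge1$ and a price sequence $p=(p_s)$, the wealth derived from the last $L$ rebates is
\[
Y_j(t;p)=\frac\tau n\sum_{k<L}\ \prod_{s=t-k}^{t-1}r(Z_j(s),p_s).
\]
A single number $p$ stands for a constant sequence. The function $Y_j$ is nonincreasing in each price, and
\begin{equation}\label{eq:unroll}
W_j(t)=Y_j(t;P)+W_j(t-L)\prod_{s=t-L}^{t-1}r(Z_j(s),P_s).
\end{equation}

Call a block of consecutive rounds \emph{$\delta$-typical} if, for every set $S$ of its rounds and each $a\in\{0,1\}$,
\[
\Big|\frac1n\sum_j\mu_j^a\prod_{s\in S}Z_j(s)-\int\mu^{a+|S|}\,dF\Big|\le\delta .
\]
By Hoeffding's inequality and weak convergence, a block of fixed length is $\delta$-typical except with probability $e^{-cn}$. This remains true if one trader's signals are fixed.

Suppose that rounds $t-L,\dots,t$ lie in a $\delta$-typical block. Expanding the products gives, \emph{simultaneously for all} sequences with $p_s\ge1-q_+$,
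\begin{equation}\label{eq:lln}
\sum_jh_jY_j(t;p)=\tau\sum_{k<L}\int h\prod_{s=t-k}^{t-1}r(\mu,p_s)\,dF+O_L(\delta).
\end{equation}
Here $(h_j,h)$ is any of $(1,1)$, $(\mu_j,\mu)$ and $(Z_j(t),\mu)$. In particular, \eqref{eq:lln} applies to the actual prices, although they depend on the signals.

Finally, call round $t$ \emph{$\delta$-quiet} if $|P_t-\sum_jW_j(t)\mu_j|\le\delta$.

\begin{lemma}\label{lem:price}
For every $\zeta>0$ there are $m$ and $\delta>0$ such that the last round $t$ of any $\delta$-typical block of $m$ rounds satisfies the following.
\begin{itemize}
\item[(a)] $\Psi(p_1)-\zeta\le P_t\le p_1+\zeta$.
\item[(b)] If all rounds of the block are $\delta$-quiet, then $P_t\le p_0+\zeta$. If in addition $\sigma>\spol$, then $P_t\ge p_0-\zeta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z=q_+$ in case (a) and $z=\mu_+$ in case (b). Put $p^*=\max\{p_0,\kappa z\}$, which equals $p_1$ and $p_0$ respectively. In the two cases we have
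\[
P_t=z-\sum_jW_j(z-Z_j)\qquad\text{and}\qquad P_t\le\delta+z-\sum_jW_j(z-\mu_j),
\]
with nonnegative summands. If the previous $L$ prices are at most $p$, then $W_j(t)\ge Y_j(t;p)$, and \eqref{eq:lln} gives
\[
P_t\le z-\int y_L(\mu,p)(z-\mu)\,dF+O_L(\delta).
\]
By \eqref{eq:y},
\[
z-\int y(\mu,p)(z-\mu)\,dF=p-(1-D(p))\Big(\frac p\kappa-z\Big).
\]
For $p\ge p^*+\zeta$, the subtracted product is at least some $2\gamma>0$, and $y_L\to y$ uniformly. Take $L$ large and then $\delta$ small. For all such $p$, any $L$ consecutive prices in the block that are at most $p$ are followed by a price at most $p-\gamma$. By induction on $l$, all prices after the first $lL$ rounds of the block are at most $\max\{1-l\gamma,\,p^*+\zeta\}$. This proves both upper bounds.

For the lower bounds we have $p^*>\kappa\mu_+$. Write
\[
P_t=1-q_++\sum_jW_j(Z_j+q_+-1),
\]
where again the summands are nonnegative. Choose $\zeta'>0$ and $L$ such that replacing $y(\mu,p^*)$ by $y_L(\mu,p^*+\zeta')$ lowers $\Psi(p^*)$ by less than $\zeta/2$. By the upper bounds, the $L$ prices before $t$ are at most $p^*+\zeta'$ if $m$ is large and $\delta$ is small. Then \eqref{eq:lln} gives $P_t\ge\Psi(p^*)-\zeta$ for small $\delta$. In case (b), $\Psi(p^*)=p_0$ by Lemma \ref{lem:thr}. \qed
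\end{proof}

\subsection{How one trader causes an error}

Below $\sexp$, an error can be produced in two stages. A competent trader first climbs to a constant share of all wealth, which is polynomially unlikely. She then needs only a winning streak of bounded length, followed by one mistake.

\begin{lemma}\label{lem:climb}
Let $\sigma<\sexp$ and $\beta>\alpha$. There are $x,\varepsilon>0$ and $K=O(\ln n)$ such that, after any history, each trader $i$ with $q_i\ge q_+-x$ has wealth above $\varepsilon$ within $K$ rounds with probability at least $n^{-\beta}$.
\end{lemma}
\begin{proof}
Put $\hat q=q_+r(q_+,p_0)^\alpha\in(q_+,1)$ and
\[
g(q,p)=\hat q\ln r(q,p)+(1-\hat q)\ln r(1-q,p).
\]
Let $g_0=g(q_+,p_0)$. By \eqref{eq:alpha}, $\alpha g_0=\KL(\hat q\,\|\,q_+)>0$, where $\KL$ is the binary relative entropy. Choose $1<u<\beta/\alpha$ and $g_0/u<g_1<g_0$, and set $K=\lceil u\ln n/g_0\rceil$. Take $x$ so small that, for all $q\in[q_+-x,q_+]$,
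\[
g(q,p_0+x)\ge g_1\qquad\text{and}\qquad u\KL(\hat q\,\|\,q)<\beta g_0 .
\]
By Stirling's formula, $i$ is right in exactly $\lceil\hat qK\rceil$ of the next $K$ rounds with probability $\exp(-K\KL(\hat q\,\|\,q_i)-o(K))\ge2n^{-\beta}$. Fix her signals to be any such sequence. It suffices to prove the conclusion with conditional probability $1/2$.

Take $m,\delta$ from Lemma \ref{lem:price} with $\zeta=x$, and let $\varepsilon=\delta/2$. Apply Lemma \ref{lem:disp} to all traders except $i$, on consecutive blocks of length $\Theta(\ln n)$. A positive proportion of these traders lie within any given distance of $q_+$, so the sum of $\sum_{j\ne i}W_j^2$ over the $K$ rounds has expectation $o(K)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
\[
\Big|\sum_{j\ne i}W_j(Z_j-\mu_j)\Big|\le\delta/2\qquad\text{in all but }o(K)\text{ rounds}.
\]
With probability $1-o(1)$, all blocks of $m$ of these rounds are also $\delta$-typical. These estimates are uniform in the history and in the fixed signals.

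Suppose that both events occur and that $W_i\le\varepsilon$ throughout. Then all but $o(K)$ rounds are $\delta$-quiet. By Lemma \ref{lem:price}(b), all but $o(K)$ prices are at most $p_0+x$. The logarithm of her final wealth is then at least $\ln(\tau/n)+Kg_1-o(K)>0$, which is impossible. \qed
\end{proof}

\begin{lemma}\label{lem:takeover}
Let $\sigma<\sexp$. There is $x>0$ such that, for every $\varepsilon>0$, there are constants $M$ and $c>0$ with the following property. After any history in which a trader $i$ with $q_i\ge q_+-x$ has wealth at least $\varepsilon$, an error occurs within $M$ rounds with probability at least $c$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:thr}, we can choose $p\in(p_0,\kappa q_+)$ and $\gamma>0$ with $\Psi(p)<\frac12-3\gamma$. Then $r(\mu_+,p)<1<r(q_+,p)$. Choose $L$ with $r(\mu_+,p)^L\le\gamma/10$, and put $g=\frac12\ln r(q_+,p)$. Since $r(q_+,\kappa q_+)=1$, there is $x\in(0,\gamma)$ with
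\[
\ln r(q_+-x,p)\ge g,\qquad\ln r(q_+-x,\kappa q_++x)\ge-\frac g{20L}.
\]
Take $m,\delta$ from Lemma \ref{lem:price} with $\zeta=x$. We may decrease $\delta$ below.

Renumber the next $M$ rounds as $0,\dots,M-1$, and fix the signals of $i$ to be right in all of them. This block is $\delta$-typical with probability $1-o(1)$. In that case all prices after its first $m$ rounds are at most $\kappa q_++x$. If $\ell$ of its prices are below $p$, then
\[
0\ge\ln W_i(M)\ge\ln\varepsilon-Cm+\ell g-\frac{Mg}{20L}.
\]
So $\ell\le M/(10L)$, provided the constant $M\ge2L$ is large enough.

Choose $t$ uniformly from $\{L,\dots,M-1\}$. With probability at least $4/5-o(1)$, the block is typical and the $L$ prices before $t$ are all at least $p$. Further,
\[
X=\sum_{j\ne i}W_j(t-L)\prod_{s=t-L}^{t-1}r(Z_j(s),p)
\]
has mean at most $r(\mu_+,p)^L$, so $X\le\gamma$ with probability at least $9/10$. Suppose all this happens. By \eqref{eq:unroll} and \eqref{eq:lln}, if $i$ were wrong in round $t$, the price would be
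\begin{align*}
1-q_i+\sum_{j\ne i}W_j(Z_j+q_i-1)
&\le1-q_++x+\sum_{j}Y_j(t;p)(Z_j+q_+-1)+X\\
&\le\Psi(p)+2\gamma+O_L(\delta)<\tfrac12 ,
\end{align*}
for small $\delta$. So, for some deterministic $t$, this hypothetical price is below $1/2$ with probability at least $1/2$. It depends on the signals of $i$ only in rounds before $t$. Without the conditioning, round $t$ is therefore an error with probability at least $2^{-M}(1-q_+)/2$. \qed
\end{proof}

\subsection{A matching upper bound}

We now show that no other route to an error is more likely by a power of $n$. The first step is that, above $\spol$, old wealth decays however the price fluctuates.

\begin{lemma}\label{lem:decay}
If $\sigma>\spol$, there are $\rho<1$, $m$ and $\delta>0$ such that $\prod_sr(\mu_+,P_s)\le\rho^m$ over every $\delta$-typical block of $m$ rounds.
\end{lemma}
\begin{proof}
Choose $p\in(\kappa\mu_+,p_0)$ and put $\rho=r(\mu_+,p)<1$. As $D(p)>1$, there is $L$ with $\int y_L(\mu,p)\,dF>1$. Let $g(\mu)$ be the average of $\ln r(\mu,P_s)$ over the block, and suppose that $g(\mu_+)>\ln\rho$. We have
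\[
r(\mu,P)=\Big(1-\frac\mu{\mu_+}\Big)(1-\tau)(1-\lambda)+\frac\mu{\mu_+}\,r(\mu_+,P).
\]
So, for $\mu\le\mu_+$, $\ln r(\mu,P)$ is an increasing convex function of $\ln r(\mu_+,P)$. Jensen's inequality gives $g(\mu)\ge\ln r(\mu,p)$.

Now $\sum_jY_j(t;P)\le1$ in every round. Insert \eqref{eq:lln}, average over the last $m-L$ rounds of the block, and use the convexity of the exponential. This gives
\[
1+O_L(\delta)\ge\tau\sum_{k<L}\int e^{kg(\mu)-CL^2/m}\,dF\ge e^{-CL^2/m}\int y_L(\mu,p)\,dF,
\]
which is false for large $m$ and small $\delta$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
If $\spol<\sigma<\sexp$, then $\ehi\le n^{1-\alpha+o(1)}$.
\end{lemma}
\begin{proof}
Fix $\beta\in(1,\alpha)$ and a small $\eta>0$. Let $K=\lceil C_1\ln n\rceil$ for a large constant $C_1$. Call a round \emph{dispersed} if $\max_jW_j\le n^{-\eta}$, and let $\mathcal D_t$ be the event that rounds $t-K,\dots,t-1$ are all dispersed.

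\smallskip\noindent\emph{Recovery is fast.} We claim that, after any history up to time $t$, the event $\mathcal D_{t+2K}$ has probability at least $1/2$. Let $\mathcal T$ be the event that, among these $2K$ rounds, all blocks of the length given by Lemma \ref{lem:decay} are typical. On $\mathcal T$, the product of $r(\mu_+,P_s)$ over any $k$ consecutive rounds is at most $C\rho^k$. The ratio
\[
\frac{r(Z_j(s),P_s)}{r(\mu_+,P_s)}=1+\frac{\lambda(Z_j(s)-\mu_+)}{(1-\lambda)P_s+\lambda\mu_+}
\]
lies in $(0,2]$, and has conditional mean at most $1$ by Lemma \ref{lem:impact}. Its conditional moment of order $1+\gamma$ is therefore at most $2^\gamma$. Choose $\gamma>0$ with $2^\gamma\rho<1$. By \eqref{eq:unroll} and Minkowski's inequality, for $t+K\le s<t+2K$,
\[
\|W_j(s)\mathbf 1_{\mathcal T}\|_{1+\gamma}\le\frac Cn\sum_{k\ge0}(2^\gamma\rho)^k+C(2^\gamma\rho)^K\le\frac Cn .
\]
So $\mathcal D_{t+2K}$ fails with probability at most $CKn^{1-(1-\eta)(1+\gamma)}+2Ke^{-cn}$. This tends to $0$ if $\eta$ is small, which proves the claim.

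\smallskip\noindent\emph{Relapse is rare.} The left side of \eqref{eq:alpha} is below $1$ when $\alpha$ is replaced by $\beta$. Choose $p\in(\frac12,p_0)$ such that it stays below $1$ when $p_0$ is also replaced by $p$. The function $\varphi(z)=z\,r(z,p)^\beta$ is convex, so $\varphi(q)+\varphi(1-q)$ is nondecreasing for $q\ge\frac12$. Hence $\|r(Z_j,p)\|_\beta\le\rho_1$ for all $j$, with a constant $\rho_1<1$.

Take $m,\delta$ from Lemma \ref{lem:price} with $\zeta=p_0-p$. By Hoeffding's inequality, a round is dispersed but not $\delta$-quiet with probability at most $2\exp(-2\delta^2n^\eta)$. So, outside an event whose probability is smaller than every power of $1/n$,
\begin{equation}\label{eq:floor}
\mathcal D_t\quad\Longrightarrow\quad P_s\ge p\ \text{ for }t-K+m\le s<t .
\end{equation}
In that case \eqref{eq:unroll}, with $L=K-m$, gives
\[
W_j(t)\le Y_j(t;p)+\prod_{s=t-L}^{t-1}r(Z_j(s),p).
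\]
The right side has $\beta$-norm at most $C/n+\rho_1^L\le C/n$. By Markov's inequality and a union bound,
\[
\Pr(\mathcal D_t\text{ holds and round }t\text{ is not dispersed})\le Cn^{1-(1-\eta)\beta}.
\]

\smallskip\noindent\emph{Conclusion.} If $\mathcal D_t$ holds and $\mathcal D_{t+2K}$ fails, there is a first round $s\in[t,t+2K)$ that is not dispersed, and $\mathcal D_s$ holds. The two estimates thus give
\[
\Pr(\mathcal D_{t+2K}^c)\le\tfrac12\Pr(\mathcal D_t^c)+CKn^{1-(1-\eta)\beta}.
\]
Hence $\limsup_t\Pr(\mathcal D_t^c)\le CKn^{1-(1-\eta)\beta}$. By \eqref{eq:floor} and $p>\frac12$, the same bound holds for $\ehi$. Let $\eta\downarrow0$ and $\beta\uparrow\alpha$. \qed
\end{proof}

\begin{theorem}\label{th:rates}
Fix a population without outliers, a common Kelly fraction $\lambda\in(0,1]$ and a tax $\tau\in(0,1)$. Then $e_n\to0$. With $\spol,\sexp$ as in \eqref{eq:thresholds} and $\alpha$ as in \eqref{eq:alpha},
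\[
e_n=\begin{cases}
n^{-o(1)}&\text{if }\sigma<\sexp\text{ and }\sigma\le\spol,\\
n^{1-\alpha+o(1)},\text{ with }\alpha>1,&\text{if }\spol<\sigma<\sexp,\\
e^{-\Theta(n)}&\text{if }\sigma>\sexp.
\end{cases}
\]
\end{theorem}
\begin{proof}
Convergence follows from Corollary \ref{cor:iff}. If $\sigma>\sexp$, Lemmas \ref{lem:thr} and \ref{lem:price}(a) show that $P_t>\frac12$ at the end of every typical block of a suitable fixed length. So $(1-q_+)^n\le\elo\le\ehi\le e^{-cn}$.

Let $\sigma<\sexp$. The bound $\ehi\le n^{1-\alpha+o(1)}$ is trivial if $\alpha=1$, and is Lemma \ref{lem:upper} otherwise. For the lower bound fix $\beta>\alpha$. At least $cn$ traders are competent enough for both Lemma \ref{lem:climb} and Lemma \ref{lem:takeover}. In any $K+1$ consecutive rounds, each of them has wealth above $\varepsilon$ at some point with probability at least $n^{-\beta}$. At most $1/\varepsilon$ traders are that rich at once. So the expected long-run frequency of rounds with such a trader is at least $c\,n^{1-\beta}/\ln n$. By Lemma \ref{lem:takeover} the same holds for $\elo$, with a smaller $c$. Let $\beta\downarrow\alpha$. \qed
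\end{proof}

\begin{remark}
The second integrand in \eqref{eq:thresholds} is at least $1$, so $\sexp<1/2$. In the setting of Theorem \ref{th:rates}, the tax $\tau=\lambda/(1+\lambda)$ therefore gives exponentially small error without any knowledge of $F$. For equal competences $q$ we have $\spol=0$, $p_0=\mu(q)$ and $\sexp=(2q-1)(1-q)/(2q^2)\le1/8$.
\end{remark}

\section{Numerical examples}\label{sec:examples}

Let all traders be full Kelly bettors of competence $2/3$. Then $\sigma=\tau$, $p_0=5/9$, $\spol=0$ and $\sexp=1/8$. Equation \eqref{eq:alpha} becomes
\[
(1-\tau)^\alpha\Big(\tfrac23\big(\tfrac65\big)^\alpha+\tfrac13\big(\tfrac35\big)^\alpha\Big)=1 .
\]
The long-run error behaves as follows:
\begin{itemize}
\item for $\tau=n^{-0.01}$ it is bounded away from $0$, while for $\tau=1/\ln n$ it tends to $0$;
\item it is $n^{-1+o(1)}$ for $\tau=1-1.08^{-1/2}\approx0.038$, and $n^{-2+o(1)}$ for $\tau=1-1.224^{-1/3}\approx0.065$;
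\item as $\tau\uparrow1/8$ the exponent $\alpha-1$ rises only to about $7.3$, and for $\tau>1/8$ the error is exponentially small.
\end{itemize}
The jump has a simple explanation. At $\tau=1/8$, a trader who is always right stops growing when the price reaches $\kappa q_+=7/12$. In a large market this happens when she owns a quarter of all wealth. If she is then wrong, the price is $\frac14\cdot\frac13+\frac34\cdot\frac59=\frac12$. Under any higher tax, no run of luck makes her decisive.

\medskip

Now keep $\lambda=1$ and let competences range over $[0.6,0.8]$, so that $\mu$ ranges over $[0.52,0.68]$. Let the density of $\mu$ be proportional to $0.68-\mu$. Then $\spol=2/17\approx0.118$ and $\sexp\approx0.216$, and all three regimes occur. Redistributing a tenth of all wealth after every round still leaves an error that decays more slowly than any power of $n$. Simple majority voting among the same jurors has exponentially small error.

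\section{Discussion and Outlook}\label{sec:conc}

In each round a Kelly market is still a weighted election, as in \cite{adg}. What repetition changes is the weights, which come to reflect luck as well as competence. Under our assumptions, this effect destroys the jury theorem when the tax is absent or polynomially small. With a common fraction and no outliers, any tax $n^{-o(1)}$ restores it, and a fixed tax above an explicit threshold restores the exponential rate.

Four limitations remain. First, we do not determine the rate at $\sigma=\sexp$, nor the exact order of the error in the subpolynomial regime. There, Theorem \ref{th:yes} gives $O(\ln\ln n/\ln n)$ whenever at least a $(\ln n)^{-C}$ proportion of the traders lie within $1/\ln n$ of $q_+$. Second, the proof of Theorem \ref{th:no} gives no useful value for $\varepsilon_0$. Third, the positive results assume a common Kelly fraction, and the sharp ones exclude outliers, although the impossibility result needs neither assumption. Fourth, our traders have independent signals and are myopic price takers who do not adjust their bets to the tax. Whether forward-looking traders would move the thresholds is open.

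\end{document}
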